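\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Random Binning Features by Averaging:\\ A Short Convergence Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Binning (RB) features replace a kernel machine by a linear model on the bins of $R$ random grids. Wu, Yen, Chen and Yan state that the resulting objective gap is at most $\beta\|w^*\|^2/(\kappa(R-c))$, where $\kappa$ measures the number of occupied bins per grid and $c$ is a burn-in time. Their proof follows a block coordinate descent, and it takes for granted that the number of bins is nonnegatively correlated with the size of the gradient. We replace the descent by one averaging step. With no correlation assumption, this gives a bound with half the constant and no burn-in, in which $\kappa$ becomes a weighted harmonic mean. If the correlation inequality holds at one specified point, a few more lines give the same bound with the original $\kappa$, and hence the stated theorem. Some such hypothesis is necessary: as printed, the theorem fails for the Laplacian kernel with three data points and six grids.
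\end{abstract}

\section{Introduction}

Training a kernel machine on $N$ samples involves an $N\times N$ matrix, which is too large for many applications. Random features \cite{RR07} avoid this matrix by sampling an explicit feature map and fitting a linear model. In the Random Binning (RB) map, each draw is a grid and each bin of the grid is a feature. One draw therefore supplies many features, while adding only one nonzero entry per sample.

One line of work studies how well RB approximates the kernel or the kernel matrix \cite{RR07,CCL16,KNRVZ20}. Another bounds the training objective directly. Yen et al.\ \cite{Yen14} obtained an $O(1/R)$ rate for general random features by treating the draws as steps of coordinate descent. Wu, Yen, Chen and Yan \cite{Wu16} extended this to blocks and stated an $O(1/(\kappa R))$ rate for RB, which was later applied to spectral clustering \cite{Wu18}. We know of no other proof of that rate.

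An older way to obtain $1/R$ rates is Maurey's sampling argument \cite{Pisier81}, which approximates a mixture by an average of independent draws from it. It has been used for neural networks \cite{Barron93,JTX19}, random features \cite{RR08} and sparse linear predictors \cite{SSZ10}. We ask how much of the theorem of \cite{Wu16} follows from this argument, and give three answers.

First, Maurey's argument bounds the objective gap in three lines, with no induction, active sets, subgradients or burn-in (Theorem~\ref{thm:avg}). The technique is classical. What we add is the observation that it handles whole grids and identifies the correct average of the bin counts.

Second, we recover the parameter $\kappa$ of \cite{Wu16} from the correlation inequality that is asserted there without proof (Theorem~\ref{thm:kappa}). Used at one deterministic point, the inequality gives the printed bound with a factor of two to spare. Used only at the iterates, as in \cite{Wu16}, it gives twice the printed constant, which is also the constant that the recursion in \cite{Wu16} yields.

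Finally, we show that the theorem is false without a further hypothesis (Theorem~\ref{thm:false}). So we do not prove the statement exactly as printed, and no proof of it is possible. We use no result of \cite{Wu16} or \cite{Yen14}.

\section{Learning with Random Binning Features}

\subsection{The Loss}

Fix data $(x_n,y_n)_{n=1}^N$ and $\lambda\ge0$. We identify a predictor with its vector $z\in\R^N$ of values on the data, and write
\[
\langle z,z'\rangle_N=\frac1N\sum_n z_nz_n',\qquad
\ell(z)=\frac1N\sum_n L(z_n,y_n),\qquad
u(z)=\bigl(L'(z_n,y_n)\bigr)_{n=1}^N .
\]
The assumption on the loss is that of \cite{Wu16}.

\begin{assumption}
Each $L(\cdot,y)$ is convex and has a $\beta$-Lipschitz derivative, where $\beta>0$. In particular,
\begin{equation}\label{eq:smooth}
0\le \ell(z')-\ell(z)-\langle u(z),z'-z\rangle_N\le\frac\beta2\|z'-z\|_N^2 .
\end{equation}
\end{assumption}

\subsection{Random Grids}

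A grid $\delta$ is drawn from a density $p$ under which two points share a bin with probability equal to their kernel value \cite{RR07}. Let $B_\delta$ be the set of bins that contain data, and let $\Phi_\delta\in\{0,1\}^{N\times B_\delta}$ record the bin of each sample.

\begin{definition}[\cite{Wu16}]
Let $\nu_b$ be the fraction of the samples lying in bin $b$. Put $\nu_\delta=\max_{b\in B_\delta}\nu_b$, $\kappa_\delta=1/\nu_\delta$ and $\kappa=\E[\kappa_\delta]$.
\end{definition}

The bins of a grid are disjoint, so every $\eta\in\R^{B_\delta}$ satisfies
\begin{equation}\label{eq:bins}
\|\Phi_\delta\eta\|_N^2=\sum_{b\in B_\delta}\nu_b\eta_b^2\le\nu_\delta\|\eta\|^2 .
\end{equation}

\subsection{The Stated Rate}

The Fully Corrective Randomized Block Coordinate Descent of \cite{Wu16} draws independent grids $\delta_1,\delta_2,\dots$ and refits all weights after each draw. Its objective value after $R$ draws, written $\bar F(w^{(R)})$ there, is therefore
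\begin{equation}\label{eq:FR}
F_R=\min_{\eta_1,\dots,\eta_R}\ \ell\Bigl(\sum_{r=1}^R\Phi_{\delta_r}\eta_r\Bigr)+\lambda\sum_{r=1}^R\|\eta_r\|_1,
\qquad F_0=\ell(0).
\end{equation}
We use the L1 penalty, which is the case treated in their proof, and return to the L2 penalty after Theorem~\ref{thm:avg}. The algorithm presupposes that the minimum is attained. Let $z_R$ be the prediction vector of a minimizer, with $z_0=0$. A grid enters \eqref{eq:FR} only through its partition of the sample, so $F_R$ and $z_R$ may be taken to have finitely many values.

A reference solution $w^*$ assigns weights to the features $\sqrt{p(\delta)}\,\Phi_\delta$. We write it as $v_\delta=w^*_\delta/\sqrt{p(\delta)}$. Its squared norm, predictions and objective are then
\[
\|v\|^2=\E\|v_\delta\|^2=\|w^*\|^2,\qquad
f_v=\E[\Phi_\delta v_\delta],\qquad
\bar F(v)=\ell(f_v)+\lambda\E\|v_\delta\|_1 .
\]
Let $\V$ be the Hilbert space of such $v$ with $\|v\|<\infty$. Nothing is lost by omitting empty bins, since weights on them only increase the norm and the penalty.

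Theorem 1 of \cite{Wu16} states that every reference $v\neq0$ satisfies
\begin{equation}\label{eq:P}\tag{P}
\E F_R-\bar F(v)\le\frac{\beta\|v\|^2}{\kappa(R-c)}
\qquad\text{for } R>c=\Bigl\lceil\frac{2\kappa(\bar F(0)-\bar F(v))}{\beta\|v\|^2}\Bigr\rceil .
\end{equation}
If $\bar F(v)\ge\bar F(0)$, the left side is nonpositive. Otherwise $c\ge1$. Hence \eqref{eq:P} follows from any upper bound that is at most $\beta\|v\|^2/(\kappa R)$.

\section{Convergence of Random Binning}

In this section, we first bound $F_R$ with no further assumption, and then express the bound in terms of $\kappa$.

\subsection{Random Binning Features as an Average}

Since $F_R$ is a minimum, it is enough to exhibit one good choice of weights.

\begin{theorem}\label{thm:avg}
For every $R\ge1$ and every $v\in\V$,
\begin{equation}\label{eq:G}
\E F_R\le G(v):=\bar F(v)+\frac{\beta}{2R}\,\E\bigl[\nu_\delta\|v_\delta\|^2\bigr].
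\end{equation}
\end{theorem}

\begin{proof}
Take $\eta_r=v_{\delta_r}/R$ in \eqref{eq:FR}. The penalty has mean $\lambda\E\|v_\delta\|_1$. The prediction $\hat f$ is an average of $R$ independent copies of $\Phi_\delta v_\delta$, each with mean $f_v$. So the linear term of \eqref{eq:smooth} at $z=f_v$ has mean zero, and by \eqref{eq:bins},
\[
\E\ell(\hat f)-\ell(f_v)\le\frac\beta2\E\|\hat f-f_v\|_N^2
\le\frac\beta{2R}\E\|\Phi_\delta v_\delta\|_N^2
\le\frac\beta{2R}\E\bigl[\nu_\delta\|v_\delta\|^2\bigr].\qedhere
\]
\end{proof}

For $v\ne0$, the theorem can be written as
\begin{equation}\label{eq:harm}
\E F_R-\bar F(v)\le\frac{\beta\|v\|^2}{2\kappa_vR},
\qquad \kappa_v:=\frac{\E\|v_\delta\|^2}{\E[\|v_\delta\|^2/\kappa_\delta]}\ge1 .
\end{equation}
The speedup $\kappa_v$ is the harmonic mean of $\kappa_\delta$, weighted by how much the reference uses each grid. In particular, \eqref{eq:P} holds whenever $\kappa_v\ge\kappa/2$.

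The same proof covers the L2 penalty. With the usual scaling of the features by $1/\sqrt R$, the ridge penalty is $\frac{\lambda R}{2}\sum_r\|\eta_r\|^2$, and for our weights it has mean $\frac\lambda2\|v\|^2$. Thus \eqref{eq:G} and \eqref{eq:harm} hold with the kernel objective $\bar F(v)=\ell(f_v)+\frac\lambda2\|v\|^2$.

\subsection{The Rate in Terms of $\kappa$}

We return to the L1 penalty. Let $s_\delta(z)$ be the norm of the soft-thresholded gradient on the grid $\delta$:
\[
s_\delta(z)^2=\sum_{b\in B_\delta}\Bigl(\Bigl|\frac1N\sum_{n:\,x_n\in b}u_n(z)\Bigr|-\lambda\Bigr)_+^2 .
\]
Minimizing over one bin at a time gives, for every $a>0$,
\begin{equation}\label{eq:soft}
\min_\eta\Bigl\{\langle u(z),\Phi_\delta\eta\rangle_N+\lambda\|\eta\|_1+\frac a2\|\eta\|^2\Bigr\}=-\frac{s_\delta(z)^2}{2a}.
\end{equation}

\begin{definition}
The \emph{correlation inequality} holds at $z\in\R^N$ if
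\begin{equation}\label{eq:C}\tag{C}
\E_\delta\bigl[\kappa_\delta s_\delta(z)^2\bigr]\ge\kappa\,\E_\delta\bigl[s_\delta(z)^2\bigr].
\end{equation}
\end{definition}

This is the second inequality in display (18) of \cite{Wu16}. It is presented there as a fact about grids and applied at every iterate. It is true, for instance, when only grids with $\kappa_\delta\ge\kappa$ have $s_\delta(z)\neq0$. It can also fail, so we state exactly where we assume it.

The function $G$ in \eqref{eq:G} is continuous on $\V$, and it is strongly convex because $\nu_\delta\ge1/N$. It therefore has a unique minimizer $v^\circ$. The point $z^\circ=f_{v^\circ}$ depends on $R$, but not on the drawn grids or on the reference.

\begin{theorem}\label{thm:kappa}
Let $R\ge1$ and $v\in\V$.
\begin{enumerate}
\item[(a)] If \eqref{eq:C} holds at $z^\circ$, then $\displaystyle \E F_R-\bar F(v)\le\frac{\beta\|v\|^2}{2\kappa R}$. In particular, \eqref{eq:P} holds.
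\item[(b)] If instead \eqref{eq:C} holds almost surely at $z_0,\dots,z_{R-1}$, then $\displaystyle \E F_R-\bar F(v)\le\frac{2\beta\|v\|^2}{\kappa(R+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with an instance of weak duality. Suppose that \eqref{eq:C} holds at $z$, and let $t>0$. Bound $\ell(f_v)$ below by its tangent at $z$, apply \eqref{eq:soft} to each $v_\delta$ with $a=t/\kappa$, and then use \eqref{eq:C}:
\begin{equation}\label{eq:dual}
\begin{aligned}
\bar F(v)+\frac{t\|v\|^2}{2\kappa}
&\ge \ell(z)-\langle u(z),z\rangle_N-\frac{\kappa}{2t}\E_\delta\bigl[s_\delta(z)^2\bigr]\\
&\ge \ell(z)-\langle u(z),z\rangle_N-\frac1{2t}\E_\delta\bigl[\kappa_\delta s_\delta(z)^2\bigr]=:D_t(z).
\end{aligned}
\end{equation}

(a) Put $t=\beta/R$. Since $\ell$ is differentiable and the other terms of $G$ are convex, $v^\circ$ remains a minimizer, with the same value, when $\ell$ is replaced by its tangent at $z^\circ$. That problem splits over $\delta$, and by \eqref{eq:soft} with $a=t\nu_\delta$ its minimum is $D_t(z^\circ)$. Theorem~\ref{thm:avg} and \eqref{eq:dual} now give
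\[
\E F_R\le G(v^\circ)=D_t(z^\circ)\le\bar F(v)+\frac{\beta\|v\|^2}{2\kappa R}.
\]

(b) Multiply the optimal weights for $r$ grids by $\tau>0$. The derivative of the objective at $\tau=1$ vanishes, so $F_r=\ell(z_r)-\langle u(z_r),z_r\rangle_N$. Now keep these weights and fit only the new grid $\delta=\delta_{r+1}$. By \eqref{eq:smooth}, \eqref{eq:bins} and \eqref{eq:soft} with $a=\beta\nu_\delta$, we get the one-step estimate of \cite{Wu16}, namely $F_{r+1}\le F_r-\kappa_\delta s_\delta(z_r)^2/(2\beta)$. Hence, for every $\alpha>0$,
\[
\E[F_{r+1}\mid\delta_1,\dots,\delta_r]\le(1-\alpha)F_r+\alpha D_{\alpha\beta}(z_r).
\]
Put $e_r=\E F_r-\bar F(v)$ and $A=\beta\|v\|^2/\kappa$. By \eqref{eq:dual}, $e_{r+1}\le(1-\alpha)e_r+\alpha^2A/2$. The Frank--Wolfe step size $\alpha=2/(r+2)$ \cite{Jaggi13} turns this into
\[
(r+1)(r+2)\,e_{r+1}\le r(r+1)\,e_r+2A .
\]
Summing over $0\le r<R$ gives $R(R+1)e_R\le2AR$.
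\end{proof}

Part (a) alone proves the theorem of \cite{Wu16} from the fact asserted in its proof. We include part (b) because that proof invokes the fact only at the iterates. Its final recursion, display (21), is $e_{r+1}\le e_r-e_r^2/(2A)$. A positive sequence satisfying this with equality has $re_r\to2A$, so the recursion yields the constant $2$ and not the printed constant $1$. The corresponding bound in \cite{Yen14} does carry the factor $2$. Part (b) obtains this constant without a burn-in. We do not know whether the hypothesis of (b) alone implies the constant $1$.

\section{Limits of the Speedup}

In this section, we show that \eqref{eq:P} needs a hypothesis and that Theorem~\ref{thm:avg} is sharp. We use the square loss $L(z,y)=\frac12(z-y)^2$, for which $\beta=1$, and the Laplacian kernel $e^{-\|x-x'\|_1}$. Its grids cut the coordinate axes independently into intervals, and two numbers at distance $h$ share an interval with probability $e^{-h}$ \cite{RR07}.

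\begin{theorem}\label{thm:false}
Let $N\ge2$, $R\ge2N$ and $0<\theta<1/R$. Take $x_n=n\log(1/\theta)\in\R$, $y_n=N$ and $\lambda=N-1$. Then $\kappa\ge N(1-(N-1)\theta)$, and there is a reference $v\neq0$ with $c=1$, $\kappa_v=1$ and
\[
\E F_R-\bar F(v)\ge(1-R\theta^{N-1})\frac{\|v\|^2}{2R}.
\]
\end{theorem}

\begin{proof}
With probability at least $1-(N-1)\theta$, no two neighboring points share a bin, and then $\kappa_\delta=N$. This gives the bound on $\kappa$.

Call a grid \emph{coarse} if one bin contains all the data. This happens exactly when $x_1$ and $x_N$ share a bin, which has probability $\theta^{N-1}$. Let $v_\delta=R$ on coarse grids and $v_\delta=0$ on the others, and put $\varepsilon=R\theta^{N-1}<1$. Then $\kappa_v=1$, every entry of $f_v$ is $\varepsilon$, and
\[
\|v\|^2=\varepsilon R,\qquad
\bar F(v)=\frac{N^2}2-\varepsilon+\frac{\varepsilon^2}2,\qquad
c=\Bigl\lceil\frac{\kappa(2-\varepsilon)}{R}\Bigr\rceil=1,
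\]
where the last equality uses $\kappa\le N\le R/2$.

Consider any weights in \eqref{eq:FR}, with total L1 norm $W$ and mean prediction $m=\sum_r\sum_b\nu_b\eta_{r,b}$. By Jensen's inequality, their objective is at least $\frac12(N-m)^2+(N-1)W$. We always have $W\ge m$, so this is at least $\frac12N^2-m+\frac12m^2\ge\frac12(N^2-1)$. If no drawn grid is coarse, every $\nu_b$ is at most $(N-1)/N$. Then $(N-1)W\ge Nm$, and the objective is at least $\frac12N^2$.

A coarse grid is drawn with probability at most $\varepsilon$. Hence $\E F_R\ge\frac12(N^2-\varepsilon)$, and
\[
\E F_R-\bar F(v)\ge\frac{\varepsilon(1-\varepsilon)}2=(1-\varepsilon)\frac{\|v\|^2}{2R}.\qedhere
\]
\end{proof}

For $N=3$, $R=6$ and $\theta=1/20$, we have $\kappa\ge2.7$ and $\|v\|^2=0.09$. The left side of \eqref{eq:P} exceeds $0.0073$ and the right side is below $0.0067$, so \eqref{eq:P} is false. The step that fails is \eqref{eq:C}, because $s_\delta(0)$ is nonzero only on coarse grids, where $\kappa_\delta=1$. Letting $\theta\to0$ shows that the constant $1/2$ in Theorem~\ref{thm:avg} cannot be lowered. Since $\kappa\to N$ and $N$ is arbitrary, it also shows that no larger constant repairs \eqref{eq:P}.

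The failure does not depend on the penalty, as the following example with $\lambda=0$ shows. Let $d=30$, $R=40$ and $e^{-h}=1-1/R$. Take as data all points of $\{0,h\}\times\{0,\log2\}^d$, labeled $\pm1$ according to the first coordinate. A grid splits the first coordinate with probability $1/R$, and independently splits $M\sim\mathrm{Bin}(d,\frac12)$ of the others. Its occupied bins are equally filled, so $\kappa=(1+1/R)(3/2)^d$.

On grids that split the first coordinate, give each bin the weight $R\,2^{-M}(4/3)^d$ times its label. Give all other grids weight zero. Since $\E2^{-M}=(3/4)^d$, we obtain
\[
f_v=y,\qquad \bar F(v)=0,\qquad \|v\|^2=2R(4/3)^d .
\]
As $34<(9/8)^{30}<35$, we have $c=\lceil\kappa/\|v\|^2\rceil=1$, and the right side of \eqref{eq:P} is below $1/16$. However, with probability $(1-1/R)^R\ge1/4$ no drawn grid splits the first coordinate. Points that differ only in that coordinate then receive equal predictions, so $F_R\ge1/2$. The left side of \eqref{eq:P} is thus at least $1/8$.

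\section{Conclusions}

The convergence of Random Binning follows from copying the reference solution onto the sampled grids and averaging. The resulting speedup is the harmonic mean $\kappa_v$ of the bin counts $\kappa_\delta$ over the grids that the reference uses, and the constant is optimal. The arithmetic mean $\kappa$ can take its place under the correlation inequality used by Wu et al. It cannot do so in general, because the grids with many bins need not be the ones that help to fit the data.

\end{document}
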